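# Optimal error rates for control-free Hamiltonian learning with unknown many-body terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reconstructing a Hamiltonian from finite differences of its short-time dynamics gives an error that decreases only as $N^{-1/4}$ with the number of shots $N$. For strictly short-ranged Hamiltonians, better estimators remove this inefficiency. Here we prove that it is a fundamental limit when many-body terms are allowed and only the total interaction strength at each qubit is bounded. In sufficiently large systems, the optimal worst-case error for a local field is $\Theta(N^{-1/4})$. Random product states attain it. Entangled states, ancillas and adaptive measurements cannot improve it, as long as there is no control during a shot and no quantum memory between shots. In the same setting, the optimal error averaged over sites is $N^{-1/3}$, and a bounded $p$-th moment of the interaction size changes the single-coefficient rate to $N^{-(4p+1)/(8p+4)}$, both up to logarithms. Finally, without a moment bound, we show that short times are necessary in large systems and that control gives a cubic advantage in total evolution time.

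---

**Introduction.** Calibrating a quantum device means estimating its few-body couplings, usually with no guarantee that other terms are absent. Short-time methods suit this task, because initial time derivatives isolate a local coefficient whatever else the Hamiltonian contains [1]. Zubida, Yitzhaki, Lindner and Bairey [2] analyzed this approach with random product states. They found a system-size independent error of order $N^{-1/4}$, reached at a measurement time of order $N^{-1/4}$, and an improvement to $N^{-1/3}$ for symmetric XXZ chains. They identified the slow convergence as the main drawback of the method.

Later work removed this drawback under stronger promises. The shot-noise rate $N^{-1/2}$ is attainable, up to logarithms, when the terms are few-body and sparsely overlapping [3–5]. Zhou and Gong [6] allow arbitrary terms and reach accuracy $\epsilon$ in total time $\widetilde O(\|H\|/\epsilon^2)$, which grows with the system. Interleaved control gives the Heisenberg limit $1/\epsilon$ for local Hamiltonians [7, 8]. Lower bounds of order $1/\epsilon^2$ are known for control-free learning [6, 9] and for testing [10]. Other lower bounds grow with the number of terms, but use Hamiltonians of large local strength [11]. These results leave open whether shot-noise scaling and system-size independence are compatible when only the local strength is bounded.

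Here we show that they are not. We determine the optimal control-free error for the standard classes of summable interactions. In the largest class, the two exponents found in Ref. [2] are exactly the optimal exponents for a single coefficient and for the average over sites. To our knowledge, these are the first lower bounds on control-free learning at bounded local strength whose exponent in the accuracy is worse than shot noise.

**Problem setting.** We consider $n$ qubits. We write $\operatorname{tr}$ for the normalized trace, $\|\cdot\|$ for the operator norm, and $\|O\|_q=(\operatorname{tr}|O|^q)^{1/q}$. For $p\ge0$, the class $\mathcal H_p$ consists of the Hamiltonians

$$H=\sum_X h_X,\qquad \max_i\sum_{X\ni i}|X|^p\,\|h_X\|\le 1, \tag{1}$$

where $h_X$ is a Hermitian operator on the nonempty set of qubits $X$. Thus $\mathcal H_0$ bounds only the total strength at each qubit.

We wish to estimate $c_j=\operatorname{tr}(HS_j)$ for a list of distinct non-identity Pauli strings $S_j$ of weight at most $k$. We use two errors,

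$$\varepsilon_j=\sqrt{\mathbb E(\hat c_j-c_j)^2},\qquad \Delta=\Big(\frac1n\sum_j\varepsilon_j^2\Big)^{1/2}. \tag{2}$$

When discussing $\Delta$, we assume that each qubit lies in the support of at most $\kappa$ of the $S_j$.

A *shot* prepares any state of the qubits and any ancillas, applies $e^{-iHt}$ once, and ends with any measurement having finitely many outcomes. A *control-free protocol* makes at most $N$ shots and keeps only classical data between them. Its states, times and measurements may be random and may depend on all earlier outcomes.

Throughout, $C$ denotes a sufficiently large constant. It, and the constants implied by $\lesssim$ and $\asymp$, depend only on $p$, $k$ and $\kappa$.

**Algorithm.** We use the experiments of Ref. [2]. Each qubit is prepared in a random Pauli eigenstate and, after time $t$, measured in a random Pauli basis. For a target $S$, choose a single-qubit Pauli $P$ that anticommutes with it, and set $Q=-iSP$. The correlator

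$$f(t)=\operatorname{tr}\big(Qe^{-iHt}Pe^{iHt}\big)$$

satisfies $f'(0)=2c$, since $[P,Q]=2iS$.

Let $\psi$ be the prepared product state and $\phi$ the observed one. As in classical shadows [12], the quantity $3^{|P|+|Q|}\langle P\rangle_\psi\langle Q\rangle_\phi$ is an unbiased estimate of $f(t)$ and is bounded by $9^k$. Exchanging $P$ and $Q$ gives an estimate of $f(-t)$ from the same data, a device also used in Ref. [6]. We therefore obtain an estimate $\hat g(t)$ of

$$g(t)=\tfrac14\,[f(t)-f(-t)].$$

Let $r$ be the least integer with $2r+1>4p+2$. Choose $\alpha_1,\dots,\alpha_r$, by solving a Vandermonde system, so that $\sum_l\alpha_l\sin(lx)=x+O(x^{2r+1})$. We divide the shots evenly among the times $l\,\delta t$ and output

$$\hat c=\frac1{\delta t}\sum_{l=1}^r\alpha_l\,\hat g(l\,\delta t). \tag{3}$$

For $p=0$ this is $\hat g(\delta t)/\delta t$, which uses a single time. We ask four questions about this scheme:

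1. Can any control-free protocol converge faster?
2. Is its short measurement time necessary?
3. Is the error smaller when averaged over sites?
4. How much does control help?

**The optimal reconstruction error.** Our main result answers the first question.

**Theorem 1.** *Let $p\ge0$, $N\ge\max(2,r)$ and $\gamma=\frac{4p+1}{8p+4}$.*

*(a) For every $n$ and $H\in\mathcal H_p$, the estimate (3) has*

$$\varepsilon_j\lesssim \delta t^{\,4p+1}+\frac{1}{\delta t\sqrt N}.$$

*At $\delta t=N^{-1/(8p+4)}$ this gives $\varepsilon_j\lesssim N^{-\gamma}$.*

*(b) Let $n\ge CN^{1/(4p+2)}\log N$. For every control-free protocol there is an $H\in\mathcal H_p$ on which the coefficient of $Z_1$ has error*

$$\varepsilon\gtrsim N^{-\gamma}(\log N)^{-p}.$$

For $p=0$ the bounds match up to a constant, so accuracy $\epsilon$ costs $\Theta(\epsilon^{-4})$ shots in large systems. For every finite $p$ the exponent stays below $1/2$. On a chain, the theorem also holds if $|X|$ in (1) is replaced by the length of the shortest interval containing $X$, because the hard instances can be built from intervals.

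The exponent $1/4$ has a simple origin. A qubit coupled with unit strength to a transition detuned by $\omega$ acquires a level shift of order $1/\omega$. This shift can cancel a true field of the same size. The cancellation sets in after a time $1/\omega$, so the field imprints a phase of only $1/\omega^2$. Detecting that phase takes $\omega^4$ shots.

Two obstacles separate this picture from a proof. First, Eq. (1) forbids large terms. We obtain the detuning from $\omega^2$ terms of unit strength, whose total energy fluctuates by $\omega$. Second, the experimenter can access every qubit, and could infer the shift from the energy absorbed in the transition. We prevent this by writing each of those terms in a random basis of $O(\log N)$ qubits. Appendix B shows that such a basis cannot be learned from $N$ shots, and Appendix C gives the construction.

**The optimal measurement time.** The bound in Theorem 1(a) is a sum of a systematic and a statistical error. For $p=0$, both are unavoidable.

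**Theorem 2.** *Let $0<\delta t\le1\le T$, and consider the worst-case error $\varepsilon$ of a control-free protocol for the coefficient of $Z_1$ on $\mathcal H_0$.*

*(a) If all evolution times lie in $[\delta t,T]$ and $n\ge C(\delta t^{-2}+N\delta t^2)\log^2(2nT)$, then $\varepsilon\gtrsim\delta t$.*

*(b) If all evolution times are at most $\delta t$, then $\varepsilon\gtrsim\min\{1,1/(\delta t\sqrt N)\}$.*

Part (b) is the usual shot-noise bound. Part (a) says that no extrapolation from later times removes the finite-difference bias, unless the number of shots grows almost linearly with $n$ or the times are extremely long. In particular, for large $n$ the best worst-case error from the single time $\delta t$ is

$$\varepsilon\asymp\min\Big\{1,\ \delta t+\frac1{\delta t\sqrt N}\Big\}.$$

The tradeoff that Ref. [2] derived for one estimator thus binds all control-free protocols on $\mathcal H_0$.

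**Averaging over sites eases reconstruction.** Concealing one field takes many qubits, so the fields cannot all be equally hard to learn.

**Theorem 3.** *Let $N\ge2$.*

*(a) For every $n$ and $H\in\mathcal H_0$, the estimate $\hat g(\delta t)/\delta t$ with $\delta t=N^{-1/6}$ has $\Delta\lesssim N^{-1/3}$.*

*(b) Let the targets include $Z_1,\dots,Z_n$, and let $n\ge CN^{1/3}\log N$. Every control-free protocol has $\Delta\gtrsim N^{-1/3}(\log N)^{-1/6}$ on some $H\in\mathcal H_0$.*

No symmetry of $H$ is needed. The quantity $\Delta$ is the per-site analogue of the error studied in Ref. [2].

**Control gives a cubic advantage.** At $p=0$, our scheme uses total evolution time $T_{\rm tot}=N^{3/4}$, so its error is $O(T_{\rm tot}^{-1/3})$.

**Theorem 4.** *(a) Suppose a control-free protocol always uses total time at most $T_{\rm tot}$, where $T_{\rm tot}\ge1$ and $n\ge CT_{\rm tot}^{2/3}\log(N+T_{\rm tot})$. On some $H\in\mathcal H_0$, its error for the coefficient of $Z_1$ is $\gtrsim T_{\rm tot}^{-1/3}$ with probability at least $1/4$.*

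*(b) If single-qubit Pauli gates may be inserted during the evolution, then for every $n$ and $H\in\mathcal H_0$, total time $O(1/\epsilon)$ suffices to estimate a given $c_j$ within $\epsilon\le1$ with probability $0.99$.*

Part (b) adapts the reshaping method of Ref. [7]. The separation, $\epsilon^{-3}$ against $\epsilon^{-1}$, exceeds the quadratic one known for strictly local Hamiltonians [9].

**Conclusions.** The slow convergence of short-time Hamiltonian learning is the price of assuming nothing about many-body terms beyond their local strength. A control-free protocol that converges faster at every system size must rely on a stronger promise, and Theorem 1 quantifies what a moment bound buys.

Our lower bounds are worst-case statements. They use engineered Hamiltonians on a number of qubits that grows with the accuracy, and do not imply that a typical device is equally hard to learn. The logarithmic gaps in Theorems 1 and 3 remain open, as do the site-averaged rate for $p>0$ and the power of quantum memory between shots.

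## Appendix A: Derivative estimation

Let $\mathcal L=[H,\cdot\,]$, which is self-adjoint for $\langle A,B\rangle=\operatorname{tr}(A^\dagger B)$. We write $\operatorname{tr}_X$ for the normalized partial trace over $X$, regarded as an operator on all qubits.

### A.1 Frequency content of a local observable

**Lemma A.1.** *Let $H\in\mathcal H_p$ and let $O$ act on a set $X$. For integers $0\le m\le2p+1$ and $1\le q<\infty$,*

$$\|\mathcal L^mO\|_q\le C_{m,q}\,|X|^{m/2}\|O\|.$$

*Proof.* Put $H_X=H-\operatorname{tr}_XH$, so that $\mathcal LO=[H_X,O]$. We first bound $H_X$ by the concentration argument of Ref. [13].

Number the qubits of $X$ and set $M_i=\operatorname{tr}_{\{1,\dots,i\}}H-\operatorname{tr}_XH$. Then $M_0=H_X$ and $M_{|X|}=0$. The difference $\delta_i=M_{i-1}-M_i$ obeys $\|\delta_i\|\le2$ and $\operatorname{tr}_i\delta_i=0$, so convexity gives $\operatorname{tr}_ie^{\lambda\delta_i}\le\cosh2\lambda$. Since $M_i$ acts trivially on qubit $i$, the Golden–Thompson inequality gives

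$$\operatorname{tr}e^{\lambda M_{i-1}}\le\cosh(2\lambda)\operatorname{tr}e^{\lambda M_i}.$$

Hence $\operatorname{tr}e^{\lambda H_X}\le e^{2\lambda^2|X|}$ for all real $\lambda$, and $\|H_X\|_q\le C_q|X|^{1/2}$.

We now induct on $m$, for all $q$, $X$ and $O$ together. The case $m=0$ is trivial. For $1\le j\le m-1\le2p$, write $H_X=\sum_{Y\cap X\ne\emptyset}(h_Y-\operatorname{tr}_Xh_Y)$. The induction hypothesis and (1) give

$$\|\mathcal L^jH_X\|_{2q}\le C_{j,q}'\sum_{Y\cap X\neq\emptyset}|Y|^{j/2}\|h_Y\|\le C_{j,q}'|X|\le C_{j,q}'|X|^{(j+1)/2}.$$

The last bound also holds for $j=0$, by the first part of the proof. Hölder's inequality applied to

$$\mathcal L^mO=\sum_{j=0}^{m-1}\binom{m-1}{j}\,[\mathcal L^jH_X,\ \mathcal L^{m-1-j}O]$$

completes the induction. ∎

### A.2 Proof of Theorem 1(a)

Let $A$ be $P$ or $Q$, and let $\mu_A$ be its spectral measure with respect to $\mathcal L$. Let $\Theta_\Omega$ project onto frequencies $|\omega|>\Omega$.

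We have $\mathcal LA=\sum_X[h_X,A]$, where $X$ runs over the sets meeting the support of $A$. Each summand acts on at most $(k+1)|X|$ qubits. Lemma A.1 with $m=\lceil2p\rceil$ gives

$$\|\Theta_\Omega[h_X,A]\|_2\lesssim\|h_X\|\min\big\{1,(|X|^{1/2}/\Omega)^m\big\}\le\|h_X\|\,|X|^p\,\Omega^{-2p}.$$

Summing over $X$ yields $\|\Theta_\Omega\mathcal LA\|_2\lesssim\Omega^{-2p}$. Therefore

$$\mu_A(|\omega|>\Omega)\lesssim\Omega^{-4p-2}\qquad\text{for all }\Omega>0. \tag{A1}$$

Next, $g(t)=-\frac i2\langle Q,\sin(\mathcal Lt)P\rangle$ and $c=-\frac i2\langle Q,\mathcal LP\rangle$. The function $e(x)=\sum_l\alpha_l\sin(lx)-x$ obeys $|e(x)|\lesssim\min\{|x|^{2r+1},|x|\}$. We apply Cauchy–Schwarz, and then (A1) on the dyadic shells $|\omega|\,\delta t\asymp2^a$:

$$|\mathbb E\hat c-c|\le\frac1{2\delta t}\max_A\int|e(\omega\,\delta t)|\,d\mu_A\lesssim\delta t^{\,4p+1}\sum_{a\in\mathbb Z}\min\{2^{a(2r+1)},2^a\}\,2^{-a(4p+2)}.$$

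The series converges because $1<4p+2<2r+1$. The variance of $\hat c$ is $\lesssim1/(N\delta t^2)$, since the shots are independent and their estimates are bounded. ∎

### A.3 Proof of Theorem 3(a)

We write $X\sim j$ if $X$ meets the support of $S_j$.

**Lemma A.2.** *If $H\in\mathcal H_0$ and the $S_j$ have pairwise disjoint supports, then every operator $O$ satisfies*

$$\sum_j|\operatorname{tr}([S_j,H]O)|^2\le4k^2\|O\|_2^2.$$

*Proof.* By duality it suffices to show $\|[V,H]\|_2^2\le4k^2\sum_j|v_j|^2$ for $V=\sum_jv_jS_j$.

Let $\hat X$ be the union of $X$ with the supports of all $S_j$ such that $X\sim j$. Then $[V,h_X]$ acts on $\hat X$. In the inner product $\langle[V,h_X],[V,h_Y]\rangle$, we may therefore trace out the complement of $I=\hat X\cap\hat Y$ in both arguments.

The support of $S_j$ lies in $I$ if $X\sim j$ and $Y\sim j$, and is disjoint from $I$ otherwise. In the latter case the partial trace annihilates every commutator with $S_j$. It follows that

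$$|\langle[V,h_X],[V,h_Y]\rangle|\le4\|h_X\|\|h_Y\|\sum_{j:\,X\sim j,\,Y\sim j}|v_j|^2.$$

Sum over $X$ and $Y$, using $\sum_{X\sim j}\|h_X\|\le k$. ∎

The targets split into at most $k\kappa$ families with disjoint supports, so we may treat one such family.

**The bias is a commutator.** Fix $j$. Put $d=\sum_{Y\sim j}h_Y$ and $H_{\rm out}=H-d$, and let $d(s)=e^{iH_{\rm out}s}d\,e^{-iH_{\rm out}s}$. We have $\|d\|\le k$, and $H_{\rm out}$ commutes with $P$, $Q$ and $S_j$. The Dyson expansion gives

$$f(t)=2c_jt+\iint_{0<s'<s<t}\operatorname{tr}\big([d(s),Q]\,[d(s'),P]\big)+O(t^3).$$

Cyclicity of the trace gives the identity

$$\operatorname{tr}([a,Q][b,P])-\operatorname{tr}([a,P][b,Q])=\operatorname{tr}([P,Q][b,a]).$$

Subtracting the expansion with $P$ and $Q$ exchanged, we obtain

$$g_j(t)=c_jt+\frac i2\iint_{0<s'<s<t}\beta_j(s-s')+O(t^3),\qquad\beta_j(v)=\operatorname{tr}\big([S_j,H]\,d(v)\big). \tag{A2}$$

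**The commutator is small on average.** We have $\beta_j(0)=\operatorname{tr}([S_j,d]d)=0$. Replacing $H_{\rm out}$ by $H$ in $d(v)$ changes it by at most $2k^2v$. Hence

$$\beta_j(v)=\sum_{Y\sim j}\operatorname{tr}([S_j,H]O_Y)+O(v),\qquad O_Y=e^{iHv}h_Ye^{-iHv}-h_Y.$$

Lemma A.1 with $m=1$ gives $\|O_Y\|_2\lesssim v|Y|^{1/2}\|h_Y\|$. We use Cauchy–Schwarz with weights $\|h_Y\|$, followed by Lemma A.2:

$$\sum_j|\beta_j(v)|^2\lesssim nv^2+\sum_Y\frac{\|O_Y\|_2^2}{\|h_Y\|}\lesssim nv^2+v^2\sum_Y|Y|\,\|h_Y\|\lesssim nv^2.$$

By (A2), the root-mean-square bias of $\hat g_j(\delta t)/\delta t$ is $\lesssim\delta t^2$. Thus $\Delta\lesssim\delta t^2+1/(\delta t\sqrt N)$, which proves the claim. ∎

### A.4 Proof of Theorem 4(b)

Conjugate each step $e^{-iH\delta t}$ by an independent, uniformly random Pauli string that commutes with $S$. The averaged step preserves $\operatorname{span}\{P,Q\}$ and acts there as the compression of $e^{-i\mathcal L\delta t}$, which is a contraction.

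Since $\|\mathcal LP\|_2,\|\mathcal LQ\|_2\le2k$, this compression is within $O(\delta t^2)$ of a rotation by $2c\,\delta t$. After total time $t$, the rotation by $2ct$ is reproduced with error $O(t\,\delta t)$. Preparing $(1+P)/2^n$ and measuring $P$ or $Q$ therefore samples $\cos2ct$ or $\sin2ct$ with bias $O(t\,\delta t)$.

Robust phase estimation [14] gives the following guarantee. Suppose $\cos(2^ac)$ and $\sin(2^ac)$ can be sampled for $0\le a\le A$, with bias below a small absolute constant. Then $O(A-a+1)$ samples at stage $a$ determine $c\in[-1,1]$ within $O(2^{-A})$, with probability $0.99$. We take $2^A\asymp1/\epsilon$ and let $\delta t$ be a sufficiently small power of two of order $\epsilon$. The total time is $O(1/\epsilon)$. ∎

## Appendix B: Hiding a local basis

A *cell* consists of $n_0$ qubits. Some are *targets*, and the rest are divided into *blocks* of at least $w$ qubits each. Qubits outside the cell count as ancillas.

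Let $R$ be a product of independent Haar-random unitaries, one on each block, and write $O_R=ROR^\dagger$. The coefficient of $Z_i$ on a target is the same in $H$ and in $H_R$. For $U=e^{-iHt}$, we call $\mathbb E_R\,U_R(\cdot)U_R^\dagger$ the *twirled channel*.

All our lower bounds concern the average error under a prior. We may therefore fix the protocol's random choices, and we purify its input states.

### B.1 Twirled channels

For an operator $F$ on the blocks, let $F_A$ collect the Pauli strings that are nontrivial on exactly the set of blocks $A$. These subspaces carry irreducible, mutually inequivalent representations of the group of block unitaries. Schur orthogonality gives

$$\mathcal T(F,G):=\mathbb E_R\,F_R(\cdot)G_R^\dagger=\sum_A\operatorname{tr}(G_A^\dagger F_A)\,\mathcal D_A, \tag{B1}$$

where $\mathcal D_A$ is conjugation by a uniformly random Pauli string of type $A$. We use two consequences.

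- $\mathcal T(F,G)=0$ if $F$ and $G$ have no Pauli string in common.
- $\mathcal T(F,F)$ is unchanged if $F$ is transposed, complex conjugated, or conjugated by a product of block unitaries.

### B.2 A fixed basis looks like a fresh one

The hardness of distinguishing fixed from fresh random unitaries without quantum memory was studied in Refs. [15, 16]. We need a version with many blocks, ancillas and arbitrary times. Our proof follows the description-length argument of adaptive data analysis [17].

**Lemma B.1.** *Let $2^w\ge Cn_0^2N^3$, and fix a Hamiltonian $H$ on the cell and a protocol. Let $\mathsf P$ be the law of its outcomes under $H_R$, with one random $R$ for all shots. Let $\bar{\mathsf P}$ be the law when every shot uses the twirled channel. Their total variation distance is at most $1/100$.*

*Proof.* Write $\mathsf P_R$ for the law at fixed $R$. Let $\mathsf P_*$ be the law when the cell is completely depolarized before each measurement. Complete depolarization applies a uniformly random Pauli string, which is the identity with probability $4^{-n_0}$. Hence every history $y$ satisfies

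$$\mathsf P_R(y)\le4^{n_0N}\mathsf P_*(y).$$

Put $\eta=1/(300N)$, and call $y$ typical if $\mathsf P(y)\ge\eta\,\mathsf P_*(y)$. Atypical histories of a given length have total probability at most $\eta$. Given a typical history, the posterior density of $R$ relative to Haar measure is at most $4^{n_0N}/\eta$.

Fix such a history and an event $\mathcal E$ for the next shot. The function $\Phi(R)=\mathsf P_R(\mathcal E\mid y)$ has Haar mean $\bar{\mathsf P}(\mathcal E\mid y)$. Whatever the evolution time,

$$|\Phi(R)-\Phi(R')|\le4\|R-R'\|\le4\sqrt{n_0}\,\Big(\sum_b\|R_b-R_b'\|_{\rm HS}^2\Big)^{1/2},$$

where $\|\cdot\|_{\rm HS}$ is the unnormalized Hilbert–Schmidt norm.

On a product of unitary groups of dimensions at least $d$, a function that is $L$-Lipschitz in this metric exceeds its mean by $\eta$ with probability at most $e^{-d\eta^2/12L^2}$ [18]. Consequently,

$$\mathsf P(\mathcal E\mid y)-\bar{\mathsf P}(\mathcal E\mid y)\le\eta+\frac{4^{n_0N}}{\eta}\exp\Big(-\frac{2^w\eta^2}{192\,n_0}\Big)\le2\eta.$$

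Couple the two processes shot by shot. They first differ at any given shot with probability at most $3\eta$, and $3\eta N=1/100$. ∎

### B.3 Comparing two Hamiltonians

The next lemma is a form of Le Cam's two-point method [19]. Below, $|x\rangle$ runs over the computational basis of the targets.

**Lemma B.2.** *Let $2^w\ge Cn_0^2N^3$. Suppose the coefficient of $Z_i$ on a target is at least $a$ in $H$ and at most $-a$ in $H'$. Suppose that at each time $t$ their twirled channels are*

$$\mathcal M+\mathbb E_R\,F_R(\cdot)F_R^\dagger\quad\text{and}\quad\mathcal M+\mathbb E_R\,F'_R(\cdot)F_R'^{\,\dagger},$$

*with the same completely positive map $\mathcal M$, where $F=\sum_x|x\rangle\langle x|\otimes F_x$ and likewise for $F'$. Put $h(t)=\max_x\|F_x-F_x'\|_2$.*

*If the times used by a protocol always satisfy $\sum_sh(t_s)^2\le1/16$, then, given $H_R$ or $H'_R$ at random, it errs by at least $a$ with probability at least $1/4$.*

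*Proof.* Consider one twirled shot with input $\psi$ and measurement operators $M_y$. The two outcome distributions are

$$\pi(y)=m(y)+\mathbb E_R\|M_y^{1/2}F_R\psi\|^2$$

and its analogue $\pi'$, with a common term $m(y)\ge0$. The triangle inequality gives

$$\sum_y\big(\sqrt{\pi(y)}-\sqrt{\pi'(y)}\big)^2\le\mathbb E_R\|(F-F')_R\psi\|^2\le h(t)^2.$$

The last step uses $\mathbb E_RG_R=\operatorname{tr}(G)\,1$ for operators $G$ on the blocks.

Thus $\sum_y\sqrt{\pi\pi'}\ge1-h(t)^2/2$. Backward induction over the tree of histories shows that the full twirled laws have overlap $\sum\sqrt{\bar{\mathsf P}\bar{\mathsf P}'}\ge1-1/32$. Their total variation distance is therefore at most $1/4$.

By Lemma B.1, the true laws are at distance less than $1/2$. The estimate then fails to have the correct sign with probability at least $1/4$. ∎

If there are no blocks, the condition on $w$ is not needed. Taking $H=-H'=aZ_1$ gives $\mathcal M=0$ and $h(t)\le2at$. The choice $a=\min\{1,1/(8\delta t\sqrt N)\}$ proves **Theorem 2(b)**.

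## Appendix C: Hard Hamiltonians

### C.1 Fast clocks from weak terms

**Lemma C.1.** *For each integer $\ell\ge1$, let $\Sigma=\sum_bZ_b$ on $\ell^2$ qubits, and let $\mathcal X$ flip all of them. There is a partial permutation matrix $W$ with $[\Sigma,W]=2\ell W$ whose projectors $\Pi=W^TW$ and $\Pi'=WW^T$ satisfy*

$$\Pi\Pi'=0,\qquad\Pi'=\mathcal X\Pi\mathcal X,\qquad\rho:=\operatorname{tr}\Pi\ge\rho_0,$$

*where $\rho_0>0$ is an absolute constant.*

*Proof.* For even $a$ with $|a|<\ell$, let $\nu_a$ be the number of strings in $\{\pm1\}^{\ell^2}$ with $\Sigma=\ell+|a|$. By symmetry and unimodality of the binomial coefficients, we can choose a set $A_a$ of $\nu_a$ strings with $\Sigma=a-\ell$.

The flipped set $-A_{-a}$ has the same size and has $\Sigma=a+\ell$. Let $W$ map each $A_a$ bijectively onto $-A_{-a}$ and annihilate all other strings. Its domain has $\Sigma<0$, and its range is the flip of its domain.

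Finally, $\rho\ge\Pr(\ell\le\Sigma<2\ell)$. This probability is positive for every $\ell$, and has a positive limit by the central limit theorem. ∎

A *clock of frequency $\omega$* is the Hamiltonian $D=\frac{\omega}{2\ell}\Sigma$, for which $[D,W]=\omega W$. We place each clock qubit in its own block of $w$ qubits.

**Rotating a pair of levels.** Let $e,e'$ be orthonormal eigenvectors of $D$ with energies $E$ and $E+\omega$. Define $H$ on their span by rotating these eigenvectors through an angle $\theta\in[0,\pi/4]$. With $u=\sin^2\theta$,

$$H-D=\omega\begin{pmatrix}u&-\sqrt{u(1-u)}\\-\sqrt{u(1-u)}&-u\end{pmatrix},\qquad\|H-D\|=|\omega|\sqrt u. \tag{C1}$$

With $\zeta=e^{-i\omega t}-1$, the evolution $U=e^{-iHt}$ has the matrix elements

$$U_{ee}=e^{-iEt}(1+u\zeta),\qquad U_{e'e'}=e^{-i(E+\omega)t}(1+u\bar\zeta),\qquad U_{e'e}=U_{ee'}=-\zeta\sqrt{u(1-u)}\,e^{-iEt}. \tag{C2}$$

### C.2 Concealing fields with one clock

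Take one clock, $K\le\ell^2w$ targets, and a *label block* of $\max(w,K+1)$ qubits. The cell has size $\ell^2w\le n_0\le4\ell^2w$. Assign to each $x\in\{\pm1\}^K$ a different non-identity diagonal Pauli string $L_x$ on the label block, and set

$$\mathcal W=\sum_x|{-x}\rangle\langle x|\otimes L_x\otimes W.$$

Pair each basis vector $e$ in the range of $\Pi$ with $e'=\mathcal We$. The resulting planes are mutually orthogonal.

For $s\in\{\pm1\}^K$, define $H_s$ by applying (C1) in every plane, and by $H_s=D$ elsewhere. If $e$ has target string $x$, choose $u=u_s(x)\le1/2$ by

$$u(1-u)=\lambda_s(x):=\lambda_0\big[1+\varphi(s\cdot x/\sqrt K)\big],$$

where $\varphi(y)=\max\{-1,\min\{1,y\}\}$. The parameters are

$$\omega=\ell w^{-p},\qquad\lambda_0=\frac1{16\,\omega^2n_0^{2p}}\le\frac1{16}. \tag{C3}$$

In this range, $1\le du/d\lambda\le\sqrt2$ and $u\le4\lambda_0$.

**The Hamiltonians belong to $\mathcal H_p$.** In $(H_s)_R$, each clock block carries one term of weight $w$ and norm $\omega/2\ell$. The only other term is $(H_s-D)_R$, of weight at most $n_0$ and norm at most $2\omega\sqrt{\lambda_0}$. By (C3), each of the two contributes at most $1/2$ to (1).

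**The fields reveal $s$.** By (C1), the coefficient of $Z_i$ is

$$c_i=\omega\rho\,\mathbb E_x\big[x_i\,(u_s(x)-u_s(-x))\big].$$

By permutation symmetry,

$$s_ic_i=\frac{\omega\rho}K\,\mathbb E_x\big[(s\cdot x)(u_s(x)-u_s(-x))\big].$$

The integrand is nonnegative, and is at least $\lambda_0\sqrt K/2$ when $|s\cdot x|\ge\sqrt K/2$. By the Paley–Zygmund inequality this event has probability at least $3/16$. Hence

$$s_ic_i\ge a:=\frac{3\rho_0\,\omega\lambda_0}{32\sqrt K}. \tag{C4}$$

**Transitions carry no information about $s$.** Put $U_0=e^{-iDt}$. By (C2), $e^{-iH_st}=F+U^++(U^+)^T$, where $F=\sum_x|x\rangle\langle x|\otimes F_x$ and

$$F_x=U_0\big[1+u_s(x)\zeta\,\Pi+u_s(-x)\bar\zeta\,\Pi'\big],\qquad U^+=-\zeta\sum_x\sqrt{\lambda_s(x)}\,|{-x}\rangle\langle x|\otimes L_x\otimes WU_0.$$

Conjugation by $e^{i\phi\Sigma/2\ell}$ multiplies the three parts by $1$, $e^{i\phi}$ and $e^{-i\phi}$. It is a product of block unitaries, so it can be absorbed into $R$. Averaging over $\phi$ shows that all cross terms between the three parts vanish in the twirled channel.

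By (B1), the labels also remove all cross terms between different $x$ within $U^+$ and within its transpose. Transposition does not change the twirl of $WU_0$. The two transition parts therefore contribute

$$\mathcal M=|\zeta|^2\sum_x\big[\lambda_s(x)+\lambda_s(-x)\big]\;\mathcal F_x\otimes\mathcal D_{\rm label}\otimes\mathcal T(WU_0,WU_0),$$

where $\mathcal F_x$ is the map with the single Kraus operator $|{-x}\rangle\langle x|$. The bracket equals $2\lambda_0$, so $\mathcal M$ does not depend on $s$.

**The remaining signal is weak.** Flipping one sign $s_i$ changes each $u_s(x)$ by at most $2\sqrt2\,\lambda_0/\sqrt K$. Since $\Pi\Pi'=0$, the two Hamiltonians have the form required by Lemma B.2, with

$$h(t)^2\le\frac{8\lambda_0^2|\zeta|^2}K\le\frac{8\lambda_0^2}K\min\{4,\,2\omega t\}. \tag{C5}$$

### C.3 Proofs of Theorems 1(b), 3(b) and 4(a)

*Theorem 1(b).* Take $K=1$. By (C3), $\lambda_0\asymp\ell^{-4p-2}$ uniformly in $w$. Choose $\ell\asymp N^{1/(8p+4)}$ large enough that $32N\lambda_0^2\le1/16$. Then choose $w\asymp\log N$ large enough for Lemma B.2. The cell fits into $n$ qubits by assumption, and we leave the other qubits idle. Lemma B.2 and (C4) give

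$$\varepsilon\gtrsim a\asymp\ell^{-4p-1}w^{-p}\asymp N^{-\gamma}(\log N)^{-p}.\qquad∎$$

*Theorem 3(b).* Take $p=0$ and $K=\ell^2w$, so that $\omega=\ell$, $\lambda_0=1/(16\ell^2)$ and $h^2\le1/(8\ell^6w)$. Choose $w\asymp\log N$ large enough for Lemma B.2, and $\ell=\lceil(2N/w)^{1/6}\rceil$. Then $Nh^2\le1/16$, and

$$a\asymp\ell^{-2}w^{-1/2}\asymp N^{-1/3}(\log N)^{-1/6}.$$

Fill the system with $\lfloor n/n_0\rfloor$ cells, each with independent uniform signs $s$ and an independent $R$. At least $n/8$ qubits are targets.

Fix one target, and condition on all other signs and on the bases of all other cells. The evolution of the other cells can then be absorbed into the measurements. Lemma B.2 shows that the mean squared error at this target is at least $a^2/4$. Summing over targets, as in Assouad's method [19], gives $\Delta\gtrsim a$ for some Hamiltonian in the ensemble. ∎

*Theorem 4(a).* Take $p=0$ and $K=1$. By (C5), $\sum_sh(t_s)^2\le T_{\rm tot}/(16\ell^3)$. Choose $\ell=\lceil T_{\rm tot}^{1/3}\rceil$ and a sufficiently large $w\asymp\log(N+T_{\rm tot})$. Lemma B.2 applies with $a\asymp1/\ell$. ∎

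### C.4 Many clocks and the proof of Theorem 2(a)

With one clock, the signal oscillates forever. We now use $J$ clocks whose signals cancel after time $\delta t$. The number $J$ is a power of two, fixed below.

**Choosing the frequencies.** Let $\chi\ne0$ be a smooth, real, even function supported in $[-\frac12,\frac12]$. The probability density $\nu(\xi)\propto|\hat\chi(\xi-1)|^2$ has mean $1$ and finite moments of all orders. Its Fourier transform vanishes outside $(-1,1)$.

Draw $\xi_1,\dots,\xi_J$ independently from the density $(1+\xi^2)\nu(\xi)/b$, where $b$ normalizes it. The function

$$\Psi(y)=\frac1J\sum_j\frac{\sin(\xi_jy)}{1+\xi_j^2}$$

is $1$-Lipschitz and has mean zero for $y\ge1$. Apply Hoeffding's inequality on a grid of spacing $1/J$, together with the law of large numbers. Once $J$ exceeds an absolute constant, there are nonzero $\xi_j$ such that

$$\sup_{1\le y\le T/\delta t}\Psi(y)^2\lesssim\frac{\log(JT/\delta t)}J,\qquad\frac1J\sum_j\frac{\xi_j}{1+\xi_j^2}\ge\frac1{2b},\qquad\sum_j\xi_j^2\lesssim J. \tag{C6}$$

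Clock $j$ has frequency $\omega_j=\xi_j/\delta t$ and size parameter $\ell_j=\lceil|\omega_j|\rceil$. Let $D$ be the sum of the clock Hamiltonians, and put $U_0=e^{-iDt}$.

**The Hamiltonian.** Take one target, with basis $|0\rangle,|1\rangle$, and a label block of $w$ qubits containing two $J$-dimensional registers. For each basis string $z$ of the clocks in the range of $\Pi_j$, pair

$$e=|0\rangle|j,j'\rangle|z\rangle\quad\text{with}\quad e'=|1\rangle|j',j\rangle\,W_j|z\rangle.$$

These planes are mutually orthogonal. Define $H$ by applying (C1) in each of them, with frequency $\omega_j$ and

$$u_j=\frac{u_0}{\rho_j(1+\xi_j^2)},\qquad u_0=\frac{\rho_0\,\delta t^2}4.$$

Then $\|H-D\|\le1/2$ and each clock term has norm at most $1/2$, so $H_R\in\mathcal H_0$. By (C1) and (C6), the target field is

$$c=\frac1J\sum_ju_j\rho_j\omega_j\ge\frac{\rho_0\,\delta t}{8b}.$$

Let $H'$ be $H$ conjugated by a flip of the target. Its field is $-c$.

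**Only the average over clocks is visible.** The transition parts of $e^{-iHt}$ have the form $|1\rangle\langle0|\otimes G$ and $|0\rangle\langle1|\otimes G^T$. As before, conjugation by $\prod_je^{i\phi\Sigma_j/2\ell_j}$ removes the cross terms. Since $\mathcal T(G,G)=\mathcal T(G^T,G^T)$, the transitions contribute equally to the twirled channels of $H$ and $H'$.

Put $a_j=u_j\zeta_j\Pi_j$ and $a_j'=u_j\bar\zeta_j\Pi_j'$. By (C2), the remaining part of $e^{-iHt}$ is $\sum_{x=0,1}|x\rangle\langle x|\otimes(F_x+G_x)$, where

$$F_0=U_0\Big(1+\frac1J\sum_ja_j\Big),\qquad G_0=\sum_j\Big(|j\rangle\langle j|-\frac1J\Big)\otimes1\otimes U_0a_j,$$

$$F_1=U_0\Big(1+\frac1J\sum_ja_j'\Big),\qquad G_1=\sum_j1\otimes\Big(|j\rangle\langle j|-\frac1J\Big)\otimes U_0a_j'.$$

The $F_x$ act trivially on the label block. Every Pauli string of $G_0$ acts nontrivially on the first register and trivially on the second, and the reverse holds for $G_1$. By (B1), the cross terms between $F$ and $G$, and between $G_0$ and $G_1$, vanish.

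Moreover, $G_1$ is obtained from $G_0$ by complex conjugation, swapping the two registers, and flipping all clock qubits. Hence $\mathcal T(G_0,G_0)=\mathcal T(G_1,G_1)$, and these terms also contribute equally for $H$ and $H'$. The two twirled channels therefore have the form required by Lemma B.2, with $h(t)=\|F_0-F_1\|_2$.

**The average vanishes after time $\delta t$.** The operators $a_j-a_j'$ act on different clocks. They have norm at most $2u_j$ and normalized trace $-2iu_j\rho_j\sin\omega_jt$. Their traceless parts are orthogonal, so for $\delta t\le t\le T$,

$$h(t)^2\le4u_0^2\,\Psi(t/\delta t)^2+\frac{4u_0^2}{\rho_0^2J}\lesssim\frac{\delta t^4\log(JT/\delta t)}J.$$

The hypothesis of the theorem implies $\delta t^{-2}\le n$ and $N\le n^2$. We can therefore choose $w\asymp\log2n$ large enough for Lemma B.2, and large enough to hold the two registers for any $J\le n$.

By (C6), the cell has $O(wJ/\delta t^2)$ qubits. It fits into the system for a power of two $J\asymp n\,\delta t^2/w$, and the hypothesis makes this $J$ large enough for (C6). Then

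$$Nh(t)^2\lesssim\frac{N\delta t^2\log^2(2nT)}n,$$

which is at most $1/16$ when the constant $C$ in the theorem is large enough. Lemma B.2 gives $\varepsilon\gtrsim c\gtrsim\delta t$. ∎
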